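# Globally Convergent Likelihood Estimation under Endogenously Observed States

Claude

*Autonomous unpublished manuscript*

**Abstract**

The large sample theory for Markov models with occasionally observed states assumes that the model is identified and that the global maximum of a non-concave likelihood can be found. We remove both assumptions for models in which every state has a positive probability of being observed. This probability may be any unknown function of the state, and an observation may change the subsequent dynamics in any unknown way. Read backward in time, such a model has a convex identified set. An EM iteration that uses only the transitions ending in an observed state then converges globally, on arbitrary state spaces. Given one trajectory with $S$ observations of an $N$-valued state and observation probabilities of at least $\rho$, the estimator attains Kullback–Leibler risk $N^2/(\rho S)$, up to logarithms, in polynomial time. No stationarity, mixing or rank condition is needed. An oracle inequality covers non-compact state spaces, and one Newton step yields efficiency in regular finite models. If learning parity with noise is hard, the rate cannot be improved beyond a polynomial factor in $N$, and bounded gaps between observations do not suffice.

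Keywords: occasional state observations, endogenous sampling, EM algorithm, global convergence, nonparametric identification

## 1 Introduction

Many state variables of dynamic economic models are recorded only when an agent acts. A price is seen when a purchase is made, and the condition of a machine is seen when it is serviced. The decision to act depends on the state, and the action changes how the state evolves. This creates two problems. First, the recorded states are a selected sample, and no transition out of a period of inaction is ever seen from its starting point. It is therefore unclear what the data identify. Second, integrating out the missing states makes the log-likelihood non-concave, so it is unclear whether an estimator with good properties can be computed.

Hall and Rust (2021) estimate models of this kind by simulated moments. Gilch et al. (2025) evaluate their likelihood with the recursive method of Reich (2018). Gilch, Reich and Wilms (2024), the starting point of this paper, study consistency and asymptotic normality of the exact and the approximate likelihood maximizer when gaps between complete observations are bounded. They assume stationarity and point identification, take the global maximizer as given, and leave the approximate estimator on non-compact spaces open. Huang et al. (2026) give asymptotic theory for approximate likelihood maximizers in general latent Markov models.

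Finding the maximizer is a real obstacle. For hidden Markov models (HMMs), the guarantees of Yang et al. (2017) for the EM algorithm of Baum et al. (1970) require a good starting value. Estimation of general HMMs is as hard as learning parity with noise (Kearns et al., 1994; Mossel and Roch, 2006), and the rate-optimal predictor of Han et al. (2024) takes time exponential in the number of parameters. Positive results use rank conditions (Mossel and Roch, 2006; Hsu et al., 2012), samples conditional on chosen histories (Kakade et al., 2023; Liu and Moitra, 2024), disclosure of the whole hidden path (Lee et al., 2023), or a randomly drawn automaton (Cheng, 2026). Partial state labels are known to help EM empirically (Hovy and Hovy, 2012; Ozkan et al., 2012). None of these results covers states disclosed by an unknown rule that depends on the states themselves.

We solve both problems under one condition: every state can be observed. Theorem 1 characterizes the identified set by linear equations and gives a condition for point identification. Theorem 2 shows that EM becomes globally convergent once all imputed transitions are discarded except those that end in an observed state. Theorem 3, the main result, bounds the risk of the sample version of this iteration on a single trajectory. It holds from every starting value, includes the discretization error, and requires no knowledge of the observation rule. Theorem 4 shows that the condition cannot be dropped. To our knowledge, this is the first polynomial-time estimator with a risk guarantee for general endogenously sampled Markov models.

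Our proofs use several known ideas. Time reversal of a stopped chain goes back to Hunt (1960). For mixtures with *known* components, EM converges globally (Cover, 1984; Csiszár and Tusnády, 1984), and Orseau et al. (2017) analyze a damped online version. Here the components are unknown and change at every iteration. The new point is that their errors cancel when states are weighted by their inverse observation probabilities, which the algorithm never has to know. This cancellation resembles the performance difference identity of Kakade and Langford (2002). Freezing a continuation term recalls Aguirregabiria and Mira (2002), and Liu and Moitra (2024) also use relative entropy to keep errors from compounding. Our completeness condition is of the type used by D'Haultfœuille (2010) for static selection and by Hu and Shum (2012) for hidden states.

Section 2 presents the model and the estimator. Section 3 treats identification and the exact iteration. Section 4 gives the sampling properties and the lower bound. All proofs are in the appendix.

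## 2 Markov models with endogenously observed states

Let $W_t=(X_t,Y_t)$ take values in a product $\mathcal S=\mathcal X\times\mathcal Y$ of standard Borel spaces, and let $D_t\in\{0,1\}$. The econometrician always sees $Y_t$ and $D_t$, and sees $X_t$ exactly when $D_t=1$. We take $D_0=1$ and, conditionally on the entire past,

$$W_t\sim P_{D_{t-1}}(W_{t-1},\cdot),\qquad \Pr(D_t=1\mid \text{past},W_t)=\pi(W_t). \tag{1}$$

All of $\theta=(P_0,P_1,\pi)$ is unknown, and a star marks true values. Actions and covariates can be included in $Y_t$. A renewal model, or a panel of independent histories, has $P_1(w,\cdot)$ independent of $w$. Consecutive observations of the state do not solve the estimation problem, since they confound $P_1$ with $\pi$ and say nothing about $P_0$.

We assume throughout that $D_t=1$ infinitely often. The observation times cut the trajectory into *spells*. Restarting the clock, a spell runs from an observed $W_0$ to the next observation time $\tau$ and reveals $O=(Y_1,\dots,Y_{\tau-1},W_\tau)$. We write $L_\theta(w,\cdot)$ for the law of $O$ given $W_0=w$. The sample consists of the first $S$ spells, marked by superscripts $s$, and has total length $T$. The loss of a fitted model is

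$$\mathcal K(\theta)=\frac1S\sum_{s=1}^S \mathrm{KL}\big(L_{\theta^*}(W_0^s,\cdot)\,\big\|\,L_\theta(W_0^s,\cdot)\big).$$

This is the expected log-likelihood deficit on a fresh spell, started from one of the observed starting states.

### 2.1 The estimator in a model with finitely many states

Let $\mathcal S$ have $N$ elements, and put $I_t=W_t$ and $J_t=(I_{t-1},D_{t-1})$. We describe a spell backward. Its last state is drawn from a law $\nu$. From state $i$, the preceding pair $j=(k,d)$ is drawn with probability $R_{ij}$, and the procedure stops when $d=1$. Thus $R$ is an $N\times 2N$ stochastic matrix. With $Q_{ik}=R_{i,(k,0)}$, the corresponding forward model is

$$m=\nu(\mathrm{Id}-Q)^{-1},\qquad \pi_i=\frac{\nu_i}{m_i},\qquad P_d(k,i)=\frac{m_iR_{i,(k,d)}}{\sum_l m_lR_{l,(k,d)}}, \tag{2}$$

with initial law $\eta_k=\sum_l m_lR_{l,(k,1)}$. The likelihood follows from the recursion

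$$\begin{aligned}
\beta_1(j)&=1\{j=(I_0,1)\},\qquad b_t(i)=\sum_jR_{ij}\beta_t(j),\\
\beta_{t+1}(k,d)&=1\{d=0,\ k\text{ agrees with }Y_t\}\,b_t(k),
\end{aligned}\tag{3}$$

which gives

$$\eta_{I_0}\,L_\theta(W_0,O)=\nu_{I_\tau}\,b_\tau(I_\tau). \tag{4}$$

Let $I^s,\beta^s,b^s$ denote $I_\tau,\beta_\tau,b_\tau$ in spell $s$, and let $n_i$ be the number of spells with $I^s=i$. Define the update $R\mapsto R^+$ by

$$C_{ij}=\sum_{s:I^s=i}\frac{R_{ij}\beta^s(j)}{b^s(i)},\qquad R^+_{ij}=\frac12R_{ij}+\frac12\,\frac{1+C_{ij}}{2N+n_i}. \tag{5}$$

The Baum–Welch algorithm would add up the posterior probabilities of all transitions in a spell. The counts $C_{ij}$ use only the last one, so we call (5) the *last-step iteration*.

The update preserves the set $\mathcal R$ of stochastic matrices with entries of at least $1/(S+2N)$. Put $\hat\nu_i=(1+n_i)/(N+S)$, and let $\theta_R$ be the model obtained from $(\hat\nu,R)$ by (2).

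**The estimator.** Start from any $R^0\in\mathcal R$ and set $R^{k+1}=(R^k)^+$. Let $M=\lceil S/N^2\rceil$, draw $k$ uniformly from $\{0,\dots,M-1\}$, and report $\hat\theta=\theta_{R^k}$.

This takes $O(T(S+N^2)+N^3)$ arithmetic operations.

### 2.2 The backward form of the general model

Let $W_0\sim\eta$ and suppose $\mathbb E\tau<\infty$. Define the occupation measure $m=\mathbb E\sum_{t=1}^\tau\delta_{W_t}$. The law of $W_\tau$ is $\nu=\pi m$. Define a kernel $R$ from $\mathcal S$ to $\mathcal S\times\{0,1\}$ by

$$\begin{aligned}
m(dw)R(w;dw',1)&=\eta(dw')P_1(w',dw),\\
m(dw)R(w;dw',0)&=m(dw')(1-\pi(w'))P_0(w',dw),
\end{aligned}\tag{6}$$

and put $Q(w,dw')=R(w;dw',0)$. We call $(\nu,R)$ the *reversal* of $(\eta,\theta)$. By Lemma 1 in the appendix, each determines the other up to null sets.

The *record* of a spell is $Z=(Y_{\tau-1},\dots,Y_1,W_0)$. For any kernel $R$, let $b_R(w)$ be the law of the record generated backward from $w$, with infinite records allowed.

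For a law $r$ on $\mathcal S\times\{0,1\}$ and a kernel $b$, define a law $r\star b$ on records as follows. Draw $(w',d)\sim r$. If $d=1$, return $(w')$. If $d=0$, return the $\mathcal Y$-coordinate of $w'$ followed by a draw from $b(w')$. This operation is linear in $r$, and

$$b_R(w)=R(w)\star b_R. \tag{7}$$

## 3 Identification and global convergence of the exact iteration

In this section the law of $(W_0,O)$ is known. The initial law $\eta^*$ is arbitrary. For a stationary time series, it is the stationary law of the observed states.

### 3.1 Assumptions on the observation rule and identification

**Assumption A1.** *(Every state can be observed)* $\mathbb E\tau<\infty$, and $\pi>0$ holds $m$-almost everywhere.

Under A1, the measures $m^*$ and $\nu^*$ have the same null sets. The kernel $b^*=b_{R^*}$ is the conditional law of $Z$ given $W_\tau$, so the data reveal it at almost every state the process visits. Substituting it on both sides of (7) leaves an equation that is linear in $R$.

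**Assumption A2.** *(Completeness)* If $g\in L^1(\nu^*)$ and $\mathbb E[g(W_\tau)\mid Y_\tau,Z]=0$, then $g=0$ $\nu^*$-almost everywhere.

This condition involves only observed variables. We use it only in Theorem 1(ii) and Corollary 2.

**Theorem 1.** *Let the true model satisfy A1.*

*(i) The models that satisfy A1 and generate the true law of $(W_0,O)$ have as reversals exactly the pairs $(\nu^*,R)$ with*

$$\nu^*Q\ll\nu^*,\qquad R(w)\star b^*=b^*(w)\quad\text{for }\nu^*\text{-almost all }w. \tag{8}$$

*In particular, the identified set for $R$ is convex.*

*(ii) Under A2, $\pi$, $P_0$ and $P_1$ are identified almost everywhere with respect to $m^*$, $(1-\pi^*)m^*$ and $\eta^*$, respectively.*

*Proof.* See Appendix A.2. □

### 3.2 Global convergence

Let $q_R(\cdot\mid w,z)$ be the conditional law, under $R$, of the first backward step from $w$ given the record $z$. The undamped population version of (5) is

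$$(UR)(w)=\int q_R(\cdot\mid w,z)\,b^*(w,dz).$$

Under A1, it depends only on $R$ and the law of the data. The Kullback–Leibler divergences of $(\nu^*,R)$ from the truth, for observed and for complete spells, are

$$\mathcal E(R)=\int \mathrm{KL}(b^*(w)\|b_R(w))\,\nu^*(dw),\qquad \Phi(R)=\int \mathrm{KL}(R^*(w)\|R(w))\,m^*(dw).$$

**Theorem 2.** *Let the true model satisfy A1. For every kernel $R$ with $\Phi(R)<\infty$,*

$$\Phi(UR)\le\Phi(R)-\mathcal E(R). \tag{9}$$

*Consequently $\sum_{k\ge0}\mathcal E(U^kR)\le\Phi(R)$, and the likelihood of the iterates converges to its global maximum. Every fixed point with finite $\Phi$ attains that maximum.*

*Proof.* See Appendix A.2. □

Each step moves the model closer to the unknown complete-data law by at least the whole current likelihood deficit. The iteration therefore cannot stall at a model that fits the data imperfectly.

## 4 Sampling properties of the approximate estimator

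### 4.1 Discretization of the state space

Fix finite partitions of $\mathcal X$ and $\mathcal Y$ whose product has $N$ cells. Fix also a product probability measure $\lambda$ that charges every cell. A model is *discretized* if $\pi$ is constant on cells and

$$P_d(w,\cdot)=\sum_iP_d(k,i)\,\lambda(\cdot\mid i)\qquad\text{for }w\text{ in cell }k.$$

Let $I_t$ now denote the cell of $W_t$. Applied to the cells, the algorithm of Section 2.1 returns a discretized model $\hat\theta$. The true process of cells need not be Markov.

We measure the quality of a discretized model $\theta^\circ$ by

$$\begin{aligned}
A(\theta^\circ)&=\frac1S\,\mathbb E\sum_{t=1}^T\Big[\mathrm{KL}\big(P^*_{D_{t-1}}(W_{t-1},\cdot)\,\|\,P^\circ_{D_{t-1}}(W_{t-1},\cdot)\big)+\mathrm{kl}\big(\pi^*(W_t),\pi^\circ(W_t)\big)\Big],\\
B(\theta^\circ)&=\frac1S\,\mathbb E\sum_{t=1}^T\Big(\frac{\pi^*(W_t)}{\pi^\circ(W_t)}-1\Big)^2,
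\end{aligned}$$

where $\mathrm{kl}$ is the divergence between Bernoulli laws. Both quantities involve only one-period primitives.

### 4.2 Risk bound and asymptotic normality

**Theorem 3.** *There is a universal constant $C$ with the following property. Let the data follow any model (1). Let $\rho\in(0,1]$, let $\theta^\circ$ be any discretized model with $\pi^\circ\ge\rho$, and put $\Lambda=\log((S+2N)/\rho)$. Then, for every starting value $R^0\in\mathcal R$,*

$$\mathbb E\,\mathcal K(\hat\theta)\le A(\theta^\circ)+C\Lambda B(\theta^\circ)+C\,\frac{N^2\Lambda^2}{\rho S}. \tag{10}$$

*The same bound holds for $\theta_R$ whenever $R\in\mathcal R$ is a measurably chosen fixed point of (5). In particular, if $\mathcal S$ has $N$ elements and $\pi^*\ge\rho$, the risk is at most $CN^2\Lambda^2/(\rho S)$.*

*Proof.* See Appendix A.2. □

The estimator uses neither $\rho$ nor $\theta^\circ$, so (10) can be minimized over both. For fixed $\rho$, the last term is, up to logarithms, the parametric rate for a transition matrix estimated from $S$ fully observed transitions.

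Observation probabilities that vanish in the tails are allowed, because a period with $\pi^*\le\pi^\circ$ contributes at most one to the sum in $B$. This leads to rates on non-compact spaces.

**Corollary 1.** *Let $\mathcal S=\mathbb R^q$. Suppose that, for some $a,c>0$:*

*(i) $P_0^*$ and $P_1^*$ have positive densities $f_d(w,w')$, and $0<\pi^*<1$. The functions $\log f_d$, $\log\pi^*$ and $\log(1-\pi^*)$ are continuously differentiable, with gradients of at most linear growth.*

*(ii) $\mathbb E\sum_{t=0}^T\big(e^{|W_t|/c}+\pi^*(W_t)^{-a}\big)\le cS$ for all $S$.*

*Put $H=\log^2S$ and $h=S^{-1/(2+2q+2/a)}$. On each axis, use $\lceil 2H/h\rceil$ equal subintervals of $[-H,H]$ and two half-lines. Let $\lambda$ be a product of standard Laplace laws. Then*

$$\mathbb E\,\mathcal K(\hat\theta)\le S^{-1/(1+q+1/a)}(\log S)^{O(1)}.$$

*Proof.* See Appendix A.2. □

Gaussian tails of the occupation measure and a logit observation rule permit every $a$. The exponent then approaches $1/(1+q)$, the usual one for a Lipschitz transition density under full observation.

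For structural parameters, $\hat\theta$ replaces the global search over the likelihood.

**Corollary 2.** *Let $\mathcal S$ be finite and $\theta^*=\theta(\vartheta_0)$, with $\vartheta_0$ interior to a compact set $\Theta\subset\mathbb R^p$. Suppose $\vartheta\mapsto\theta(\vartheta)$ is injective and $C^3$, with injective derivative at $\vartheta_0$. Suppose all entries of $P_0^*,P_1^*,\pi^*,1-\pi^*$ are positive, and A2 holds for the stationary law $\eta^*$ of the observed states.*

*Let $\tilde\vartheta$ minimize $\|\hat\theta-\theta(\vartheta)\|$, and let $\hat\vartheta$ result from one Newton step on the exact log-likelihood, started at $\tilde\vartheta$. Then the Fisher information per spell, $\mathcal I$, is nonsingular, and*

$$\sqrt S(\hat\vartheta-\vartheta_0)\xrightarrow{d}\mathcal N(0,\mathcal I^{-1}).$$

*Proof.* See Appendix A.2. □

On continuous spaces our rates concern the law of the observed data. Rates for $\theta$ itself would require a quantitative form of A2, which we do not pursue.

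### 4.3 Necessity of positive observation probabilities

We use a standard computational conjecture (see Blum et al., 2003).

**Assumption A3.** *(Noisy parity is hard)* Let $\sigma$ be uniform on $\{0,1\}^k$. An example is $(u,\langle\sigma,u\rangle+\xi \bmod 2)$, with $u$ uniform and $\xi$ an independent Bernoulli$(1/4)$ variable. Given independent examples, every randomized algorithm running in time polynomial in $k$ finds $\sigma$ with probability tending to zero.

**Theorem 4.** *Assume A3. Let $S=S(k)$ be polynomially bounded and let $\rho=\rho(k)\in[0,1/(2k)]$ be rational, both computable in time polynomial in $k$. Let $\check\theta$ be any polynomial-time estimator with rational output. For all large $k$, there is a model with $N=4(k+2)$ states, $\pi^*\ge\rho$ and spells of length at most $k+1$ for which*

$$\mathbb E\,\mathcal K(\check\theta)\ge10^{-3}\min\{1,\,1/(N\rho S)\}.$$

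*Proof.* See Appendix A.2. □

Thus $\rho S$ is the effective sample size for feasible estimators, although a polynomial gap in $N$ remains between Theorems 3 and 4. The case $\rho=0$ shows that bounded gaps, as assumed by Gilch, Reich and Wilms (2024), do not by themselves make estimation tractable.

## A Appendix

### A.1 Auxiliary results

We use freely the chain rule, joint convexity and the data processing inequality for KL.

**Lemma 1.** *(i) If $\mathbb E\tau<\infty$, a spell read backward is the chain that starts from $\nu$ and moves by $R$ until $d=1$. Moreover, $m=\sum_{k\ge0}\nu Q^k$.*

*(ii) Every pair $(\nu,R)$ for which $\sum_k\nu Q^k$ is a finite measure is the reversal of a model. This model is unique up to null sets and is given by (2) in the finite case.*

*Proof.* The right sides of (6) give the expected number of occurrences of $(W_t,W_{t-1},D_{t-1})$ in a spell. Together they have first marginal $m$, so $R$ exists by disintegration. Substituting (6) successively in the forward path law gives

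$$\Pr(\tau\ge t,\,dw_0,\dots,dw_t)=m(dw_t)\,R(w_t;dw_{t-1},0)\cdots R(w_2;dw_1,0)\,R(w_1;dw_0,1). \tag{11}$$

Multiplying by $\pi(w_t)$ proves the first claim. The second follows because $\nu Q^k$ is the law of $W_{\tau-k}$ on $\{\tau>k\}$.

For (ii), put $m=\sum_k\nu Q^k=\nu+mQ$. We must take $\pi=d\nu/dm$, so that $(1-\pi)m=mQ$. Then (6) determines $\eta,P_0,P_1$ by disintegration, and $\eta$ has mass $m(\mathcal S)-mQ(\mathcal S)=1$. The same substitution gives (11), so this model has the prescribed backward law. □

Define

$$\varphi(g)=\log\frac{1+e^g}{2},\qquad \psi(g)=\tfrac34\varphi(g)+\tfrac14\tanh(g/2).$$

Both functions are increasing, 1-Lipschitz and greater than $-1$. Also $\varphi(g)\le(e^g-1)/2$. Passing from a log-ratio $g$ to $\varphi(g)$ is the familiar midpoint device of likelihood theory (van de Geer, 2000).

**Lemma 2.** *Let $\ell\ge1$ and $g\le\ell$. Then*

*(i) $e^{-x\varphi(g)}\le1-x\psi(g)$ for $0\le x\le1/(40\ell)$;*

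*(ii) $g\le2r\psi(g)+108\,\ell\,(r-1)^2$ for all $r\ge0$.*

*Proof.* Put $\zeta=\tanh(g/2)$ and $\chi=\varphi-\zeta$. Then $\varphi=-\log(1-\zeta)$ and $\psi=\varphi-\chi/4=\zeta+3\chi/4$. We have

$$\chi=\zeta^2\int_0^1\frac{y\,dy}{1-y\zeta}\ge\frac{\zeta^2}{4}.$$

Moreover $\chi\le\ell$, since $\chi\le\varphi\le g$ for $g\ge0$ and $\chi\le-\zeta\le1$ for $g<0$. Hence $\varphi^2\le2\zeta^2+2\chi^2\le10\ell\chi$. Claim (i) follows from $e^{-y}\le1-y+y^2$ for $y\ge-1$.

Next, $g=\varphi+\log(1+\zeta)\le2\zeta+\chi$, so

$$r\psi-g/2\ge(r-1)\zeta+(3r/4-1/2)\chi.$$

If $r\ge5/6$, the right side is at least $(r-1)\zeta+\zeta^2/32\ge-8(r-1)^2$. Otherwise it is at least $-1-\ell/2\ge-54\ell(r-1)^2$. □

**Lemma 3.** *Let $(\mathcal F_s)$ be a filtration, $\mathcal A$ a finite set and $\ell\ge1$. Let $g_{s\alpha}\le\ell$ and $v_s\in[0,1/\rho]$ be random variables, not necessarily adapted. Then*

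$$\mathbb E\max_{\alpha\in\mathcal A}\sum_{s=1}^S\Big(\mathbb E[v_s\psi(g_{s\alpha})\mid\mathcal F_{s-1}]-\mathbb E[v_s\varphi(g_{s\alpha})\mid\mathcal F_s]\Big)\le\frac{40\,\ell\log|\mathcal A|}{\rho}.$$

*Proof.* Put $\kappa=\rho/(40\ell)$. By Jensen's inequality and Lemma 2(i),

$$\mathbb E\big[e^{-\kappa\mathbb E[v_s\varphi\mid\mathcal F_s]}\,\big|\,\mathcal F_{s-1}\big]\le\mathbb E\big[e^{-\kappa v_s\varphi}\,\big|\,\mathcal F_{s-1}\big]\le e^{-\kappa\mathbb E[v_s\psi\mid\mathcal F_{s-1}]}.$$

Thus each sum $\Sigma_\alpha$ satisfies $\mathbb Ee^{\kappa\Sigma_\alpha}\le1$, and $\kappa\,\mathbb E\max_\alpha\Sigma_\alpha\le\log\sum_\alpha\mathbb Ee^{\kappa\Sigma_\alpha}\le\log|\mathcal A|$. □

### A.2 Proofs for Sections 3 and 4

#### A.2.1 Proof of Theorem 1

(i) An observationally equivalent model has $\nu=\nu^*$ and $b_R=b^*$ almost everywhere. Under A1, $\nu Q\le m\ll\nu$. Hence (7) implies (8).

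Conversely, assume (8). On records of length one, $R(w)\star b$ does not depend on $b$. On records of length $k+1$, it depends only on the restriction of $b(w')$ to length $k$, for $Q(w,\cdot)$-almost all $w'$. Every $\nu^*$-null set is $Q(w,\cdot)$-null for $\nu^*$-almost all $w$. By induction, (7) and (8) therefore imply that $b_R(w)$ and $b^*(w)$ agree on finite records for almost all $w$. Finite records carry all the mass of $b^*(w)$, so $b_R=b^*$ almost everywhere.

In particular, $m=\sum_k\nu^*Q^k$ has mass $\mathbb E\tau<\infty$, and Lemma 1 provides a model. Since $m\ll\nu^*$, it satisfies A1.

(ii) Records of length one determine $R(w;\cdot,1)$. For a measurable set $F$, (8) allows us to write

$$\int_F(Q-Q^*)(w,\cdot)\,\nu^*(dw)=g\,\nu^*,\qquad g\in L^1(\nu^*).$$

Subtract the equations (8) for $R$ and $R^*$, restrict to records of length at least two, and integrate over $F$. The result says that $\mathbb E[g(W_\tau)f(Y_\tau,Z)]=0$ for all bounded $f$. By A2, $g=0$. As $F$ is arbitrary, $R=R^*$ almost everywhere, and Lemma 1(ii) applies. □

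#### A.2.2 Proof of Theorem 2

Put

$$e(w)=\mathrm{KL}(b^*(w)\|b_R(w)),\quad f(w)=\mathrm{KL}(R^*(w)\|R(w)),\quad f^+(w)=\mathrm{KL}(R^*(w)\|UR(w)).$$

The record is a function of the backward path, so $e\le\sum_{l\ge0}(Q^*)^lf$. Since $\sum_l\nu^*(Q^*)^lf=\Phi(R)<\infty$,

$$\nu^*(Q^*)^ke\le\sum_{l\ge k}\nu^*(Q^*)^lf\longrightarrow0, \tag{12}$$

and all these terms are finite.

Fix $w$ with $e(w)<\infty$. Compute in two ways the divergence between the joint laws of the first backward step and the record under $R^*$ and $R$. Conditioning on the step gives $f(w)+Q^*e(w)$. Conditioning on the record gives

$$e(w)+\int\mathrm{KL}\big(q_{R^*}(\cdot\mid w,z)\,\|\,q_R(\cdot\mid w,z)\big)\,b^*(w,dz).$$

The two posteriors average to $R^*(w)$ and $UR(w)$, so by convexity the integral is at least $f^+(w)$. Therefore

$$e-Q^*e\le f-f^+\qquad m^*\text{-almost everywhere}.$$

Integrate against $\nu^*(Q^*)^k$ and sum over $k$. By (12), the left side telescopes to $\nu^*e=\mathcal E(R)$. The right side sums to $\Phi(R)-\Phi(UR)$. This proves (9), and the other claims follow from $\Phi\ge0$. □

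#### A.2.3 Proof of Theorem 3

**Step 1: Notation.** Write $A,B$ for $A(\theta^\circ),B(\theta^\circ)$, which we may assume finite. Put

$$\gamma=e^{-\Lambda}\le\rho/S,\qquad v_i=1/\pi_i^\circ\le1/\rho,\qquad r_t=\pi^*(W_t)\,v_{I_t}.$$

All entries of matrices in $\mathcal R$ are at least $\gamma$. Since $1\le2r_t+(r_t-1)^2$ and $\mathbb E\sum_{t=1}^T\pi^*(W_t)=S$,

$$\mathbb ET\le S(2/\rho+B). \tag{13}$$

Let $\mathsf E$ denote expectation over a fresh complete spell from the true model, started at a uniformly chosen $W_0^s$. Quantities computed from the sample are held fixed under $\mathsf E$, and sums over $t$ run from $1$ to $\tau$.

Let $\hat A$ be the average over $s$ of the divergence between the complete spell laws of $\theta^*$ and $\theta^\circ$ started at $W_0^s$. Let $\hat B=\mathsf E\sum_t(r_t-1)^2$. By the strong Markov property and the chain rule,

$$\mathbb E\hat A=A,\qquad\mathbb E\hat B=B,\qquad\mathbb E[\mathsf E\tau]=\mathbb ET/S.$$

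Within a spell, let $\mathcal H_t=(W_0,Y_1,\dots,Y_{t-1},W_t)$ and define the true posterior

$$p_t(j)=\Pr(J_t=j\mid\tau\ge t,\mathcal H_t).$$

Conditioning further on $\tau=t$ does not change it, because that event has probability $\pi^*(W_t)$ given the path so far. Write $p^s$ for $p_\tau$ in spell $s$. For a function $f$ of $(J_\tau,W_0,O)$, put

$$\widehat{\mathsf E}f=\frac1S\sum_s\sum_jp^s(j)\,f(j,W_0^s,O^s).$$

Let $\mathcal F_s$ be generated by $W_0^1$ and the observed data of the first $s$ spells. If $f$ is non-random and $f^s$ is its value in spell $s$, then

$$S\,\mathsf Ef=\sum_s\mathbb E[f^s\mid\mathcal F_{s-1}],\qquad S\,\widehat{\mathsf E}f=\sum_s\mathbb E[f^s\mid\mathcal F_s]. \tag{14}$$

Abbreviate $v=v_{I_\tau}$. For uniformly bounded functions $f_t$ of $(W_0,\dots,W_t)$, (1) gives $\mathsf E[vf_\tau]=\mathsf E\sum_tr_tf_t$. With Lemma 2(ii), any functions $g_t\le2\Lambda$ of $(W_0,\dots,W_t)$ therefore satisfy

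$$\mathsf E\sum_tg_t\le2\,\mathsf E[v\psi(g_\tau)]+216\Lambda\hat B. \tag{15}$$

This inequality lets the last transition stand in for the whole spell.

**Step 2: Decomposition of the loss.** Let $\hat\eta$ be the empirical law of the cells of the $W_0^s$. Let $(\nu^\circ,R^\circ)$ be the reversal of the finite model $(\hat\eta,\theta^\circ)$, and compute $\beta^\circ,b^\circ$ from $R^\circ$ by (3). By (11), the counterpart of $p_t$ under $\theta^\circ$ is

$$p_t^\circ(j)=R^\circ_{I_tj}\,\beta_t^\circ(j)/b_t^\circ(I_t).$$

Almost surely $\hat A$ and $\mathsf E\tau$ are finite. Fresh cell paths then have positive probability under $\theta^\circ$, and the logarithms below are finite and $\mathsf E$-integrable.

Apply the chain rule to a complete spell by revealing first $O$ and then $W_{\tau-1},\dots,W_1$. Under either model, the Markov property shows that the law of $W_{t-1}$ given $O,W_t,\dots,W_\tau$ is its law given $\tau\ge t$ and $\mathcal H_t$. Coarsening each $W_{t-1}$ to its cell gives

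$$\hat A\ge\mathcal K(\theta^\circ)+\mathsf E\sum_t\log\frac{p_t(J_t)}{p_t^\circ(J_t)}. \tag{16}$$

Now take $R\in\mathcal R$, and let $\eta$ be the initial law implied by $(\hat\nu,R)$. As $\lambda$ and the partition are products, $\theta^\circ$ and $\theta_R$ assign the same law to $O$ given its cells. Their likelihood ratio is thus given by (4). Since $\mathsf E\log(\eta_{I_0}/\hat\eta_{I_0})\le0$,

$$\mathcal K(\theta_R)-\mathcal K(\theta^\circ)\le\mathsf E\log\frac{\nu^\circ_{I_\tau}}{\hat\nu_{I_\tau}}+\mathsf E\log\frac{b^\circ_\tau(I_\tau)}{b_\tau(I_\tau)}. \tag{17}$$

For the analysis only, define

$$C^*_{ij}=\sum_{s:I^s=i}p^s(j),\qquad R'_{ij}=\frac{1+C^*_{ij}}{2N+n_i},\qquad G_t=\log\frac{\beta_t(J_t)\,R'_{I_tJ_t}}{b_t(I_t)\,p_t(J_t)}.$$

Note that $R'\in\mathcal R$. By (3), $\beta_1(J_1)=1$ and $\beta_{t+1}(J_{t+1})=b_t(I_t)$. Hence $\prod_t\beta_t(J_t)/b_t(I_t)=1/b_\tau(I_\tau)$, and likewise for $R^\circ$. It follows that

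$$\log\frac{b_\tau^\circ(I_\tau)}{b_\tau(I_\tau)}=\sum_t\Big(G_t+\log\frac{R^\circ_{I_tJ_t}}{R'_{I_tJ_t}}+\log\frac{p_t(J_t)}{p_t^\circ(J_t)}\Big).$$

Put

$$g'_t=\max\{\log(R^\circ_{I_tJ_t}/R'_{I_tJ_t}),-\Lambda\},\qquad g''=\max\{\log(\nu^\circ_{I_\tau}/\hat\nu_{I_\tau}),-\Lambda\}.$$

Both lie in $[-\Lambda,\Lambda]$. Combining the last identity with (16) and (17),

$$\mathcal K(\theta_R)\le\hat A+\mathsf E\sum_tG_t+\mathsf E\sum_tg'_t+\mathsf Eg''.$$

Let $\bar G_t=\min\{G_t,2\Lambda\}$. Given $\tau\ge t$ and $\mathcal H_t$, the mean of $e^{G_t}$ is at most $\sum_j\beta_t(j)/b_t(I_t)\le1/\gamma$. Since $G_t-\bar G_t\le\gamma^2e^{G_t}$, truncation costs at most $\gamma\,\mathsf E\tau$. Apply (15) to $\bar G_t$ and $g_t'$, and Lemma 2(ii) with $r=1$ to $g''$:

$$\mathcal K(\theta_R)\le\hat A+432\Lambda\hat B+\gamma\,\mathsf E\tau+2\,\mathsf E\big[v\psi(\bar G_\tau)+v\psi(g'_\tau)+\psi(g'')\big]. \tag{18}$$

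**Step 3: Progress of one iteration.** Define

$$\Psi(R)=\sum_iv_i\sum_j(1+C^*_{ij})\log\frac1{R_{ij}},\qquad\text{so that}\qquad0\le\Psi(R)\le\frac{(S+2N^2)\Lambda}{\rho}.$$

Fix $(i,j)$. For each spell with $I^s=i$ and $p^s(j)>0$, let $G^s(j)$ be the value of $G_\tau$ at $J_\tau=j$. Give $e^{G^s(j)}$ the weight $p^s(j)$, and add the value $R'_{ij}/R_{ij}$ with weight one. The total weight is $1+C^*_{ij}$, and the weighted mean is at most

$$\frac{R'_{ij}}{R_{ij}}\cdot\frac{1+C_{ij}}{1+C^*_{ij}}=\frac{2R^+_{ij}}{R_{ij}}-1.$$

The function $x\mapsto\log((1+x)/2)$ is increasing, concave and greater than $-1$. Jensen's inequality gives

$$\sum_{s:I^s=i}p^s(j)\,\varphi(G^s(j))\le(1+C^*_{ij})\log\frac{R^+_{ij}}{R_{ij}}+1.$$

Multiply by $v_i$, sum over $(i,j)$, and use $\bar G\le G$:

$$S\,\widehat{\mathsf E}[v\varphi(\bar G_\tau)]\le\Psi(R)-\Psi(R^+)+2N^2/\rho. \tag{19}$$

For the other two terms, use $\varphi(g)\le(e^g-1)/2$ together with $C^*_{ij}/R'_{ij}\le2N+n_i$, $\sum_jC^*_{ij}=n_i$ and $n_i/\hat\nu_i\le N+S$. This yields

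$$S\,\widehat{\mathsf E}[v\varphi(g'_\tau)]\le\frac12\sum_iv_i(2N+\gamma n_i)\le\frac{2N^2}{\rho},\qquad S\,\widehat{\mathsf E}\varphi(g'')\le\frac{N+\gamma S}{2}\le N. \tag{20}$$

**Step 4: Uniform deviations.** Consider three non-random classes of functions $g\le 2\Lambda$, each with a weight $\omega$:

1. the functions $\bar G_\tau$, as $(R,R')$ ranges over all of $\mathcal R^2$, with $\omega=v$;
2. all functions of $(I_\tau,J_\tau)$ with values in $[-\Lambda,\Lambda]$, with $\omega=v$;
3. the same functions as in 2, with $\omega=1$.

For class $l$, put $\Delta_l=S\sup_g\big(\mathsf E[\omega\psi(g)]-\widehat{\mathsf E}[\omega\varphi(g)]\big)$.

The quantities $\beta_\tau(j)$ and $b_\tau(i)$ are sums of products of $\tau-1$ and $\tau$ entries of $R$. Changing every log-entry of $R$ and $R'$ by at most $\gamma$ therefore changes $\bar G_\tau$ by at most $2\gamma\tau$. Hence each class has a finite subclass that approximates every member within $2\gamma\tau$ and has at most

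$$(1+2\Lambda/\gamma)^{4N^2}\le e^{8N^2\Lambda}$$

elements. Apply Lemma 3 to this subclass, using (14) and $\ell=2\Lambda$. Since $\varphi$ and $\psi$ are 1-Lipschitz, (13) gives

$$\mathbb E\Delta_l\le\frac{640N^2\Lambda^2}{\rho}+\frac{4\gamma\,\mathbb ET}{\rho}\le\frac{648N^2\Lambda^2}{\rho}+4B. \tag{21}$$

**Step 5: Conclusion.** By (18)–(20), simultaneously for all $R\in\mathcal R$,

$$\mathcal K(\theta_R)\le\hat A+432\Lambda\hat B+\gamma\,\mathsf E\tau+\frac2S\Big(\Psi(R)-\Psi(R^+)+\frac{5N^2}{\rho}+\Delta_1+\Delta_2+\Delta_3\Big).$$

At a fixed point, $\Psi(R)-\Psi(R^+)=0$. Along the iteration these differences telescope, and their average is at most $\Psi(R^0)/M\le3N^2\Lambda/\rho$. Taking expectations and using (13) and (21) proves (10). For finite $\mathcal S$, take $\theta^\circ=\theta^*$. □

Rounding each iterate within $\mathcal R$ to relative precision $O(1/S)$ changes $\Psi$ by $O(N^2/\rho)$ per step. The theorem therefore also holds for an implementation with polynomial bit complexity.

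#### A.2.4 Proof of Corollary 1

Let $V=[-H,H]^q$ and $\rho=h^{2/a}$, and take $S$ large. Choose a point $w_k$ in each bounded cell $k$ and set

$$P_d^\circ(k,i)=(1-1/S)\,P_d^*(w_k,i\mid V)+\lambda(i)/S,\qquad\pi_k^\circ=\max\{\pi^*(w_k),\rho\}.$$

On unbounded cells set $P_d^\circ(k,i)=\lambda(i)$ and $\pi_k^\circ=1/2$.

By Hoeffding's lemma, two laws whose log-ratio is at most $x$ in absolute value have divergence at most $x^2/2$. For $w$ in a bounded cell $k$, condition (i) bounds the log-ratio of $P_d^*(w,\cdot\mid V)$ and $\sum_iP_d^*(w_k,i\mid V)\lambda(\cdot\mid i)$ by $O(Hh)$. Transitions within $V$ thus contribute at most $O(H^2h^2+1/S)$ per period to $A$.

For any other transition, the log-ratio of the true and discretized densities is at most $\log S+O(1+|w|^2+|w'|^2)$. One endpoint lies outside $V$, so this is $O(S^{-1})(e^{|w|/c}+e^{|w'|/c})$.

On bounded cells with $\pi^*(w_k)\ge\rho$, both $\mathrm{kl}(\pi^*,\pi^\circ)$ and $(\pi^*/\pi^\circ-1)^2$ are $O(H^2h^2)$. On the other bounded cells $\pi^*\le2\rho$, so both are at most $1\le(2\rho/\pi^*)^a$. On unbounded cells both are at most $1=O(S^{-1})e^{|w|/c}$.

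Summing over periods with (ii) gives $A+B=O(H^2h^2+\rho^a+1/S)=O(H^2h^2)$. Finally, $N=O((H/h)^q)$, so $N^2/(\rho S)=O(H^{2q}h^2)$. Apply Theorem 3. □

#### A.2.5 Proof of Corollary 2

For a model with $\pi>0$, let $\delta(\theta)=\max_w\|L_\theta(w,\cdot)-L_{\theta^*}(w,\cdot)\|_1$, and let $(\nu,R)$ be the reversal of $(\eta^*,\theta)$. As $\nu^*$ is positive, $\nu-\nu^*$ and all $b_R(w)-b^*(w)$ are $O(\delta)$. By (7),

$$(R(w)-R^*(w))\star b^*=\big[R(w)\star b^*-R(w)\star b_R\big]+\big[b_R(w)-b^*(w)\big]=O(\delta).$$

Under A2, $r\mapsto r\star b^*$ is an injective linear map on a finite-dimensional space. Hence $R-R^*=O(\delta)$, and by (2),

$$\|\theta-\theta^*\|=O(\delta(\theta))\qquad\text{as }\delta(\theta)\to0. \tag{22}$$

The observed states form a finite chain with a positive transition matrix, so their frequencies converge to $\eta^*>0$. Theorem 3, Pinsker's inequality and (22) give $\hat\theta-\theta^*=O_P(\log S/\sqrt S)$. By the assumptions on the parametrization, $\tilde\vartheta-\vartheta_0$ has the same order.

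Near $\vartheta_0$, a spell likelihood $L$ is a sum of products of $2\tau$ smooth factors that are bounded away from zero. For $k\le3$, the $k$-th derivatives of $L$ are therefore $O(\tau^kL)$, and those of $\log L$ are $O(\tau^k)$. Moreover, $\tau$ has uniformly geometric tails.

If $u^\top\mathcal Iu=0$ for some $u\ne0$, the derivative of $L$ in direction $u$ vanishes at $\vartheta_0$. Then $\delta(\theta(\vartheta_0+xu))=O(x^2)$, contradicting (22). So $\mathcal I$ is nonsingular.

The rest is the one-step argument (van der Vaart, 1998, Section 5.7). Let $\ell_S$ be the average spell log-likelihood. Expanding $\nabla\ell_S(\vartheta_0)$ around $\tilde\vartheta$ gives

$$\hat\vartheta-\vartheta_0=-\nabla^2\ell_S(\tilde\vartheta)^{-1}\big[\nabla\ell_S(\vartheta_0)+O_P(\log^2S/S)\big].$$

The ergodic theorem gives $-\nabla^2\ell_S(\tilde\vartheta)\to\mathcal I$ in probability. The martingale central limit theorem gives $\sqrt S\,\nabla\ell_S(\vartheta_0)\xrightarrow{d}\mathcal N(0,\mathcal I)$. □

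#### A.2.6 Proof of Theorem 4

We adapt the parity construction of Kearns et al. (1994) and Mossel and Roch (2006).

**Step 1: The models.** Let $\mathcal X=\{0,1\}$, $\mathcal Y=\{0,\dots,k+1\}\times\{0,1\}$ and $\delta=\min\{1,1/(2k\rho S)\}$. The chain starts in the idle state $X=0$, $Y=(0,0)$. After each observation it moves to the idle state with probability $1-\delta$, and otherwise starts a run.

In period $t\le k$ of a run, $Y_t=(t,u_t)$ with a fresh uniform bit $u_t$, the hidden state is $X_t=\sum_{l\le t}\sigma_lu_l\bmod2$, and $\pi^*=\rho$. In period $k+1$, $Y_{k+1}=(k+1,X_k+\xi\bmod2)$ and $X_{k+1}=0$. All states other than those of periods $1,\dots,k$ have $\pi^*=1$. A spell is a completed run with probability $\delta'=\delta(1-\rho)^k\ge\delta/2$.

**Step 2: Simulation.** The event $F$ that no run in the sample is interrupted has probability at least $1-S\delta k\rho\ge1/2$. Given $F$, the spells are independent, and each is idle or a completed run with known probabilities. Such a sample can be generated from parity examples without knowing $\sigma$.

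Suppose the theorem fails for infinitely many $k$. For these $k$ and every $\sigma$, we have $\mathbb E\mathcal K(\check\theta)\le10^{-3}\delta$. Given $F$, the loss is then at most $0.004\,\delta$ with probability at least $1/2$. On $F$ only three starting states are possible. Choosing one of them, $w$, at random, we obtain with probability at least $1/6$

$$\mathrm{KL}\big(L_{\theta^*}(w,\cdot)\,\|\,L_{\check\theta}(w,\cdot)\big)\le0.004\,\delta.$$

**Step 3: Decoding.** For $u\in\{0,1\}^k$, let $f(u)$ be the final bit that makes the completed run with bits $u$ more likely under $L_{\check\theta}(w,\cdot)$. It can be computed in polynomial time.

For laws $p,p'$, the divergence is at least $\sum(\sqrt p-\sqrt{p'})^2$. The two completed runs with bits $u$ have true probabilities $\frac34\delta'2^{-k}$ and $\frac14\delta'2^{-k}$. If $f(u)\ne\langle\sigma,u\rangle$, they contribute to this sum at least

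$$\tfrac12\big(\sqrt{3/4}-\sqrt{1/4}\big)^2\delta'2^{-k}\ge\delta\,2^{-k}/30.$$

So $f$ errs on at most a fraction $0.12$ of its inputs. For the $l$-th unit vector $e_l$ and uniform $u$, the sum $f(u)+f(u+e_l)\bmod2$ then equals $\sigma_l$ with probability at least $0.76$. The standard majority vote over $k$ independent draws for each $l$ recovers $\sigma$ with probability tending to one. The overall success probability is at least $1/6-o(1)$ for infinitely many $k$, contradicting A3. □
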